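# Iterated Belief Change and the Cost of Retraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who learns that an earlier report was mistaken should return to the beliefs she would have had without it. We ask how much memory this takes when any of $n$ inputs, drawn from a fixed finite stock, may later be retracted. Suppose that a rule ranks finitely many worlds, at least four, that it obeys Hunter's two axioms for iterated belief change, and that evidence on a question can tie any two worlds the question separates. We show that either retraction takes $\Omega(n)$ bits, or the rule is Spohn conditionalization on ranks in an ordered abelian group. For arbitrary rules, we determine the cost of retraction up to logarithmic factors and a constant rescaling of $n$, and show that numerical sums attain it. For finite-state rules the deterministic cost is constant, logarithmic or linear.

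## 1 INTRODUCTION

Spohn (1988) argued that iterated belief change requires numerical ranks, since an ordering of worlds carries too little information. Hunter (1991) supported this with an impossibility result. If belief states are ranked preferential models (RPMs) and inputs are non-numerical, then two axioms, his (B9) and (B10), make some changes irreversible. Hunter took this as evidence that numerical strengths of belief are needed, and he asked for a representation theorem for Spohn's system.

There is an evident reply. An agent who keeps a diary of her inputs can undo any of them by crossing it out and recomputing. The reversible method of Benferhat, Dubois and Papini (1999), for example, encodes the history in polynomials. So reversibility cannot by itself single out Spohn's system. The real question is which rules can be reversed with substantially less memory than a diary requires.

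This paper gives three answers.

1. On four or more worlds, under Hunter's two axioms and a condition that ties can be reached, every such rule is Spohnian (Theorem 1). Neither an arithmetic nor any independence of the order of inputs is assumed. Two representation theorems follow.
2. For every rule over a finite stock of inputs, one combinatorial quantity governs the cost of retraction. A scheme that only adds and subtracts numbers is optimal, up to logarithmic factors and a constant rescaling of the number of inputs (Theorem 2).
3. Finite-state rules, including all rules whose states are RPMs on a finite set of worlds, fall into exactly three classes of deterministic cost (Theorem 3).

The closest representation theorem is due to Hild and Spohn (2008), who recover ranks from laws of iterated contraction under richness and Archimedean conditions. Here a bound on memory does the main work, and four worlds suffice.

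The memory needed to delete data has been studied for learning tasks by Ghazi et al. (2023) and Cherapanamjeri et al. (2025). Their tasks ignore the order of the data, which is central to belief revision. Li, Nguyen and Woodruff (2014) showed that algorithms supporting insertion and deletion can be made additive if they tolerate very large multiplicities. Kallaugher and Price (2020) showed that this can fail exponentially, for randomized algorithms and promise problems, when each item is simply present or absent. Our reports are items of that kind, so Theorem 2 needs a different argument.

Section 2 defines the cost of retraction and Section 3 gives a method for bounding it from below. Section 4 derives Spohn's system. Section 5 treats arbitrary rules.

## 2 BELIEF CHANGE AND RETRACTION

Let $\Sigma$ be a finite set of $\sigma$ epistemic inputs. A *word* is a finite sequence of inputs. A *rule* is a function $F$ on words, where $F(h)$ describes the agent's beliefs after receiving $h$ from a fixed initial state. Any deterministic theory of belief change yields a rule, whatever its states may be.

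Inputs arrive with serial numbers $1,2,\ldots$, up to a *horizon* $n$. At any time a *retraction* may arrive. It names the number and content of an input that still stands, and cancels it. The *standing word* consists of the uncancelled inputs in their original order.

An *$s$-bit scheme* for $F$ has at most $2^s$ memory states. It updates its state on each input or retraction, and its state must always determine the value of $F$ on the standing word. Computation is unrestricted. Let $M(n)$ be the least $s$ for which there is such a scheme with horizon $n$. A diary gives $M(n)=O(n)$.

Our main lower bounds apply to more generously equipped schemes. These may consult free random bits and a free read-only list of all inputs received, in which retractions are not marked. They need only be correct with probability $2/3$ after each fixed sequence of events. Let $M^*(n)$ be the least memory for such a scheme, so that $M^*(n)\le M(n)$.

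Logarithms are to base 2.

## 3 ORDER AND MEMORY

A *pivot* is a quadruple $(p,a,b,q)$, with $p,q$ words and $a,b$ inputs, such that

$$F(pabq)\ne F(pbaq).$$

We use pivots to store information in a scheme's memory and read it back.

Let the agent receive $\ell$ copies of a list of all $\sigma$ inputs. Call each copy a *cell*. By retractions we can make a cell show any one input, or nothing.

Fix inputs $a$ and $b$. A *switch* consists of three consecutive cells. We *set* it by making one outer cell show $a$ and the other show nothing, leaving the middle cell untouched. The choice of outer cell is one bit. Later we may do one of three things with the switch.

- *Read* it, by making the middle cell show $b$. The switch then spells $ab$ or $ba$, according to its bit.
- *Mute* it, by emptying the middle cell. It then spells $a$, whatever its bit.
- *Erase* it, by emptying all three cells. Only this operation requires us to know the bit.

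A *layout* is a row of cells containing disjoint switches, together with a listing of the switches in some order. The other cells are *free*. The layout is *readable* if for each switch there are a pivot $(p,a,b,q)$ and a filling of the free cells with the following property. When that switch is read, those listed before it are erased and those listed after it are muted, the cells to its left spell $p$ and the cells to its right spell $q$.

**Lemma 1.** *If there is a readable layout with $\ell$ cells and $N$ switches, then $M^*(\sigma\ell)\ge N/13$.*

*Proof.* This is the standard argument for augmented indexing (see Miltersen et al., 1998). Set the switches to independent uniform bits $X_1,\ldots,X_N$, numbered as listed. Let $Y$ be the resulting memory state and $Z$ the scheme's random bits.

Given $Y$, $Z$ and $X_1,\ldots,X_{i-1}$, we can simulate the retractions that read switch $i$. A correct output then reveals $X_i$. The read-only list is the same for all settings, so it carries no information. By the chain rule and Fano's inequality, an $s$-bit scheme satisfies

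$$s\ge I(Y;X_1,\ldots,X_N\mid Z)=\sum_i I(Y;X_i\mid Z,X_1,\ldots,X_{i-1})\ge N\bigl(1-H(1/3)\bigr),$$

where $H$ is binary entropy. Finally, $1-H(1/3)>1/13$. ∎

**Lemma 2.** *Let $y$ be a word containing $a$. Suppose that $(py^kp',a,b,q)$ is a pivot for every $k\ge0$, or that $(p,a,b,qy^kq')$ is a pivot for every $k\geq 0$. Then $M^*(n)=\Omega(n)$.*

*Proof.* The cases are mirror images, so take the first, and write $y=y_1ay_2$. Place $N$ switches in a row and list them from right to left. Put $|pyp'q|$ free cells between neighbouring switches and at both ends.

When the $i$th switch from the left is read, those to its right are erased, and the $i-1$ to its left each spell $a$. Fill the free cells so that the left part spells $p(y_1ay_2)^{i-1}p'$ and the right part spells $q$. Thus the layout is readable. It has $O(N)$ cells, and Lemma 1 applies. ∎

For example, suppose that $a$ always produces belief in $A$, that $b$ always produces belief in $\neg A$, and that beliefs are consistent. Then $(a^k,a,b,\text{empty})$ is a pivot for every $k$. So a rule that always accepts the latest report has linear cost. This includes Spohn's rule when an input dictates the *resulting* strength of belief. The version that can be cheap is Shenoy's (1991), in which an input specifies a *change* in strength.

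## 4 RETRACTION AND NUMERICAL STRENGTHS OF BELIEF

Let $W$ be a finite set of worlds. In this section $F(h)$ is an RPM, that is, a total preorder on $W$, with $u<v$ meaning that $u$ is more believable than $v$.

A *question* is a partition $\{A,\neg A\}$ of $W$ into two non-empty sides. It *separates* two worlds if they lie on different sides. Each input is *about* one question, and may express any attitude toward it. We say that an input separates two worlds if its question does. Write $h|Q$ for the subsequence of inputs in $h$ that are about $Q$.

Hunter's (B9) and (B10) correspond to the postulates (C1) and (C2) of Darwiche and Pearl (1997). We use them in the form Hunter derives for rankings:

**(B9–10)** An input leaves unchanged the comparison of any two worlds that it does not separate.

We also assume that judgment between two worlds can be suspended by suitable evidence:

**(S)** If $Q$ separates $u$ and $v$, then for every word $h$ there is a word $r$ of inputs about $Q$, possibly empty, such that $u$ and $v$ are tied in $F(hr)$.

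Call $F$ *Spohnian* if there are a totally ordered abelian group $\Gamma$ and, for each question $Q$, a side $A_Q$ and a function $\varphi_Q$ from words about $Q$ to $\Gamma$, such that $F(h)$ orders the worlds by

$$\kappa_h(w)=\sum_{Q:\;w\in A_Q}\varphi_Q(h|Q). \tag{1}$$

An input about $Q$ then shifts one side of $Q$ rigidly against the other. After the least rank is normalized to zero, this is Spohn conditionalization. Moreover, the size of the shift depends only on the inputs received about $Q$.

**Theorem 1.** *Let $|W|\ge4$, and let $F$ satisfy (B9–10) and (S). Then either $M^*(n)=\Omega(n)$, or $F$ is Spohnian with every $\varphi_Q$ onto $\Gamma$.*

*Proof.* Assume that $M^*(n)$ is not $\Omega(n)$. The first two steps turn this into a separability property. The remaining steps construct the group. They are in the spirit of Gorman's (1968) derivation of additivity from overlapping separability conditions.

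*Step 1. The comparison of $u$ and $v$ depends only on the subsequence of inputs that separate them.*

Suppose $a$ does not separate $u$ and $v$, and that they compare differently after $pabq$ and after $pbaq$. By (B9–10) they still compare differently when $a^k$ is appended to both words. So $(p,a,b,qa^k)$ is a pivot for every $k$, contrary to Lemma 2.

Hence $a$ can be moved to the end of any word without affecting the comparison. There it can be dropped, by (B9–10).

*Step 2. Adjacent inputs about different questions can be exchanged without changing $F$.*

Let $a$ and $b$ be such inputs, and consider $u$ and $v$ after $pabq$ and $pbaq$. By Step 1 we may assume that both inputs separate $u$ and $v$. Since the questions differ, some third world $w$ lies on $u$'s side of one and on $v$'s side of the other. Each of the pairs $u,w$ and $w,v$ is therefore left unseparated by one of $a,b$. By Step 1, the exchange affects neither pair, whatever inputs follow.

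By (S), choose a word $r$ about $\{\{w\},W\setminus\{w\}\}$ that ties $w$ with $u$ after $pabqr$. They are then also tied after $pbaqr$. After either word, $u$ compares with $v$ as $w$ does, and this comparison is the same for both words. Since $r$ does not affect the comparison of $u$ and $v$, the claim follows.

Thus $F(h)$ depends only on the words $h|Q$, which can be chosen independently. The comparison of $u$ and $v$ depends only on those $h|Q$ for which $Q$ separates them.

*Step 3. A common scale.*

Call a question *compound* if both sides have at least two worlds. A *background* $z$ assigns to each compound question $Q$ a word $z_Q$ about it. An *item of $u$* is a word about $\{\{u\},W\setminus\{u\}\}$, labelled with $u$.

Fix $z$. An item of $u$ and an item of $v\ne u$ determine the comparison of $u$ and $v$. We regard this as a comparison of the two items. These comparisons are transitive on any three items of different worlds. By (S), each item is tied with some item of every other world.

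We claim that there is no cycle $s_1\le s_2\le\cdots\le s_k\le s_1$ of such comparisons with a strict step. Take a shortest one. Necessarily $k\ge4$. If two items two places apart belonged to different worlds, the item between them could be deleted. So the cycle alternates between two worlds. Replace $s_2$ by a tied item of a third world. This preserves its comparisons with $s_1$ and $s_3$. Now $s_3$ can be deleted, a contradiction.

The transitive closure of the comparisons is therefore a preorder that agrees with them. It is total, because two items of one world can be compared through a tied item of another. Let $L_z$ be its linearly ordered set of equivalence classes. Every class contains items of every world.

The preorder induced on the items of $u$ is determined by their comparisons with the items of any one other world $v$. Given a compound question $Q$, we can choose $v$ on $u$'s side of $Q$, so this preorder does not depend on $z_Q$. Hence it does not depend on $z$ at all.

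Let $L$ be the scale for the background in which all words are empty, and let $\lambda(s)\in L$ be the class of an item $s$. For each $u$ and $z$ we obtain an order isomorphism $\theta_u^z:L\to L_z$, which sends $\lambda(s)$ to the class of $s$ in $L_z$ for every item $s$ of $u$. Define order automorphisms of $L$ by

$$\tau_{uv}^z=(\theta_v^z)^{-1}\theta_u^z .$$

With items $s_u,s_v$ and background $z$, we have

$$u\le v\iff \tau_{uv}^z(\lambda(s_u))\le\lambda(s_v), \tag{2}$$

$$\tau_{uw}^z=\tau_{vw}^z\,\tau_{uv}^z. \tag{3}$$

The map $\tau_{uv}^z$ is determined by which items of $u$ and $v$ are tied. So it depends only on those $z_Q$ for which $Q$ separates $u$ and $v$, and it is the identity if all of these are empty.

*Step 4. The group.*

Choose a side $A_Q$ of each compound question. Suppose that all words of $z$ except possibly $z_Q$ are empty. By (3), $\tau_{uv}^z$ is the same for all $u\in A_Q$ and $v\notin A_Q$. Call it $\varphi_Q(z_Q)$, and let $\Phi_Q$ be the set of all these maps as $z_Q$ varies. By (S) and (2), $\Phi_Q$ is *transitive*: any point of $L$ is sent to any other by some member of $\Phi_Q$.

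Say that $Q$ and $Q'$ *cross* if each side of one meets each side of the other. In that case take

$$u\in A_Q\cap A_{Q'},\quad v\in A_{Q'}\setminus A_Q,\quad v'\in A_Q\setminus A_{Q'},\quad w\notin A_Q\cup A_{Q'}.$$

For a background that is empty outside $Q$ and $Q'$, apply (3) through $v$ and through $v'$. This gives

$$\varphi_{Q'}(z_{Q'})\,\varphi_Q(z_Q)=\tau_{uw}^z=\varphi_Q(z_Q)\,\varphi_{Q'}(z_{Q'}).$$

Let $C_Q$ be the group of permutations of $L$ that commute with every member of $\Phi_Q$. As $\Phi_Q$ is transitive, a member of $C_Q$ is determined by its value at one point. Since $\Phi_{Q'}$ is a transitive subset of $C_Q$, it follows that

$$\Phi_{Q'}=C_Q\quad\text{whenever $Q$ and $Q'$ cross.}$$

Given a compound $Q$, take distinct worlds $1,2$ on one side and $3,4$ on the other. Let $Q'$ and $Q''$ have sides $\{1,3\}$ and $\{1,4\}$ respectively. The three questions cross pairwise, so

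$$\Phi_Q=C_{Q''}=\Phi_{Q'}=C_Q.$$

Hence $\Phi_Q$ is an abelian group acting simply transitively on $L$, and crossing questions have the same group.

Every compound question crosses one with a two-element side. The questions with sides $\{u,v\}$ and $\{u,w\}$ cross whenever $u,v,w$ are distinct. So any two compound questions are linked by a chain of crossings, and all have the same group $\Gamma$. Choose an origin in $L$ and use it to identify $L$ with $\Gamma$. Translations preserve the order, so $\Gamma$ is a totally ordered abelian group.

*Step 5. Additivity.*

We claim that $\tau_{uv}^z$ is translation by

$$\sum_{Q\text{ compound}}\bigl([u\in A_Q]-[v\in A_Q]\bigr)\,\varphi_Q(z_Q),$$

where brackets denote truth values 0 and 1. Use induction on the number of questions that separate $u,v$ and have $z_Q$ non-empty. If there is at most one, the claim holds by definition.

Otherwise take two of them and choose $w$ as in Step 2. We may first empty every $z_Q$ for which $Q$ does not separate $u,v$, since this changes neither side of the claim. The induction hypothesis now applies to $u,w$ and to $w,v$, and (3) gives the claim for $u,v$.

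For the question with side $\{w\}$, put $A_Q=\{w\}$ and let $\varphi_Q$ be $\lambda$ on the items of $w$. Then (2) says that $F(h)$ is the order given by (1). Every $\varphi_Q$ is onto $\Gamma$, by Steps 3 and 4. ∎

### 4.1 TWO REPRESENTATION THEOREMS

Hunter's reversibility condition concerns only the latest input. For rules it reads:

**(R)** For every word $p$ and input $a$, there is an input $a'$ about the same question such that $F(paa'q)=F(pq)$ for all $q$.

**Corollary 1.** *Let $|W|\ge4$, and let $F$ satisfy (R) and (S). The following are equivalent.*

*(i) $F$ satisfies (B9–10) and $M^*(n)=o(n)$.*

*(ii) $F$ satisfies (B9–10) and $M(n)=O(\log n)$.*

*(iii) $F$ is Spohnian, with each $\varphi_Q$ depending only on how often each input occurs.*

*Proof.* Counting the standing inputs of each kind gives (iii) ⇒ (ii), and (ii) ⇒ (i) is immediate.

Assume (i). If $(p,a,b,q)$ were a pivot, then by (R) so would be $(p(aa')^k,a,b,q)$ for every $k$, contrary to Lemma 2. Thus $F$ ignores the order of its inputs. Apply Theorem 1, and replace $\varphi_Q(h)$ by the value of $\varphi_Q$ on the sorted rearrangement of $h$. ∎

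We can also characterize a rule with ordinary integer ranks, without assuming (R). Let the inputs be the non-empty proper subsets of $W$, and let evidence act gradually:

**(G)** If $u\in A$ and $v\notin A$, then $u<v$ after the input $A$ if and only if $u\le v$ before it.

**Corollary 2.** *Let $|W|\ge4$. A rule on these inputs satisfies (B9–10), (S), (G) and $M(n)=o(n)$ if and only if, for some $\kappa_0:W\to\mathbb N$, each $F(h)$ orders the worlds by*

$$\kappa_0(w)+\text{the number of inputs in $h$ that are false at $w$.} \tag{4}$$

*These rules have $M(n)=O(\log n)$. Every other rule satisfying the three axioms has $M^*(n)=\Omega(n)$.*

*Proof.* Rule (4) satisfies the axioms, and counting gives the logarithmic bound.

Conversely, suppose the axioms hold and $M^*(n)$ is not $\Omega(n)$. Apply Theorem 1. Let $A$ be an input about $Q$, and take $u\in A$ and $v\notin A$. Appending $A$ to $h$ changes $\gamma=\kappa_h(v)-\kappa_h(u)$ by an amount $\delta$ that depends only on $A$ and $h|Q$.

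Some other question $Q'$ separates $u$ and $v$. Since $\varphi_{Q'}$ is onto, we can give $\gamma$ any value without changing $h|Q$. So (G) says that, for all $\gamma\in\Gamma$,

$$\gamma+\delta>0\iff\gamma\ge0.$$

Hence $\delta$ is the least positive element of $\Gamma$, whatever $h$ and $A$ may be. Every input about $Q$ thus changes $\varphi_Q$ by $\pm\delta$. As $\varphi_Q$ is onto, $\Gamma=\mathbb Z\delta$. This gives (4), up to a term common to all worlds. ∎

The hypothesis on memory cannot be omitted. Following Hunter's Section 4.1, take the degree of a world to be the position of its layer in the current RPM. On input $A$, lower the degrees of the $A$-worlds by one and then discard empty layers. This is essentially the one-improvement operator of Konieczny and Pino Pérez (2008).

The rule plainly satisfies (B9–10) and (G). For (S), note that whenever some $\neg A$-world precedes some $A$-world, such a pair occurs in adjacent layers, and the input $A$ ties it. By (G), no pair moves backward or skips a tie. So repeating $A$, or $\neg A$, ties any given pair that the question separates.

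The same argument shows that enough repetitions of $A$ produce belief in $A$ from any RPM, with a bound depending only on $|W|$. So $A^k(\neg A)^k$ and $(\neg A)^kA^k$ give different results for large $k$, and the rule is not of the form (4). Discarding the empty layers raises the cost of retraction from logarithmic to linear.

## 5 THE COST OF RETRACTION FOR ARBITRARY RULES

We now drop all axioms and let $F$ take values in any set. Lemma 2 suggests that a pivot is expensive when one of its two inputs occurs often nearby. The right notion of "often" involves all distances at once.

Let $(p,a,b,q)$ be a pivot with $|pabq|\le n$. List the other occurrences of $a$ in $pabq$ in order of their distance from the displayed $a$. The *weight* of the pivot at horizon $n$ is the largest integer $m\ge1$ such that, for every $k$ with $1\le k<m$, the $k$th occurrence exists and lies at distance at most $kn/m$.

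Let $\mu(n)$ be the greatest weight of such a pivot, or 0 if there is none. A weight is at most the number of $a$'s in the word, so $\mu(n)<n$.

Call a scheme *additive* if its memory is a vector of residues, to which each input adds a vector determined by its serial number and content, and from which its retraction subtracts that vector.

**Theorem 2.** *Let $F$ be any rule on $\sigma$ inputs, let $n\ge2$, and put $\mu=\mu(n)$.*

*(a) There is a deterministic additive scheme with horizon $n$ using $O\bigl((\mu+1)\log(\mu+2)\log n\bigr)$ bits.*

*(b) $M^*(6\sigma n)=\Omega\bigl(\mu/\log^2(\mu+2)\bigr)$.*

*The constants depend only on $\sigma$. In particular, if any $s$-bit scheme works with horizon $6\sigma n$, even one with random bits and a list of the inputs, then a deterministic additive scheme with $O((s+1)\log^4 n)$ bits works with horizon $n$.*

### 5.1 SUMS SUFFICE

*Proof of (a).* We apply a familiar device, the recovery of small sets from power sums (see Eppstein and Goodrich, 2011), on intervals of many lengths.

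Put $m=\mu+1\le n$ and $\ell=\lfloor n/m\rfloor$. Choose a prime $P$ with $n<P\le2n$. For each integer $j$ with $0\le j\le\log m$, cut $\{1,\ldots,n\}$ into consecutive *$j$-intervals* of length $2^j\ell$, the last possibly shorter. There are at most $3m/2^j$ of them. For each $j$-interval $I$ and input $a$, store

$$\sum_{t\in I:\ \text{input $t$ stands and is $a$}} t^{\,e}\pmod P,\qquad 0\le e<2^{j+2}.$$

These are at most $12\sigma m(1+\log m)$ residues, and they are maintained additively. We must show that they determine $F$.

Take two records of standing inputs with the same sums. The sums with $e=0$ show that each input occurs equally often in each interval in the two records. Call $a$ *unsettled* in an interval if it occupies different sets of positions there in the two records.

Suppose $a$ is unsettled in a $j$-interval. The difference of its two indicator vectors is non-zero modulo $P$ and has $2^{j+2}$ vanishing power sums. By the non-singularity of Vandermonde matrices, its support has more than $2^{j+2}$ elements. Half of these belong to each record. Therefore:

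(∗) If $a$ is unsettled in a $j$-interval, each record has more than $2^{j+1}$ occurrences of $a$ in it.

Within each 0-interval, the settled inputs form the same subsequence in both records. So we can transform one standing word into the other by exchanges of adjacent inputs, each made within the part belonging to one 0-interval and involving an input unsettled there. To see this, note that both parts reach the same form when the unsettled inputs are moved to the end and sorted. The exchanges preserve the number of occurrences of each input in the part belonging to each interval.

Suppose one exchange alters $F$. It gives a pivot $(p,a,b,q)$ in which $a$ is unsettled in the relevant 0-interval, and hence in every interval containing that one.

For $1\le k<m$, choose $j$ with $2^j\le k<2^{j+1}$. By (∗), the part of the word belonging to the surrounding $j$-interval contains at least $k$ other occurrences of $a$. Its length is at most $2^j\ell\le kn/m$. Thus the pivot has weight at least $m>\mu$, which is impossible. ∎

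### 5.2 NO SCHEME DOES MUCH BETTER

The difficulty in (b) is that the occurrences of $a$ may be unevenly spaced. They may also lie mainly to the left at some distances and mainly to the right at others. We extract regular clusters from them and arrange the switches in a tree.

*Proof of (b).* We may assume $m=\mu\ge1$. Fix a pivot of weight $m$, and put $h=pabq$ and $g=n/m$. Let $J\ge0$ be the largest integer with $8J^22^J\le m$. Then $2^J\le m$ and $2^J=\Omega(m/\log^2(m+2))$. For $0\le i<J$, put

$$G_i=\lfloor16J2^ig\rfloor.$$

A *0-cluster* is an occurrence of $a$ in $h$. An *$(i+1)$-cluster* is a stretch of $h$ consisting of an $i$-cluster, at most $G_i$ further inputs, and another $i$-cluster.

*Finding clusters.* Take the other occurrences of $a$ in order of distance from the displayed one. Form consecutive groups of sizes $8\cdot2^j$, for $0\le j<J$. There are enough occurrences, since $8(2^J-1)<m$. Group $j$ lies within distance $16\cdot2^jg$ of the displayed $a$, and at least $4\cdot2^j$ of its members lie on one side. We show that these span a stretch containing a $j$-cluster.

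Start with those members as 0-clusters, so that their number is $N_0\ge4\cdot2^j$. Suppose we have $N_i$ disjoint $i$-clusters in the stretch, where $i<j$. The number of gaps longer than $G_i$ between successive clusters is at most

$$\frac{16\cdot2^jg}{16J2^ig}=\frac{2^{j-i}}J.$$

Cut at these gaps, and pair off neighbouring clusters within each resulting run. At most one cluster per run is left over. We obtain $N_{i+1}$ disjoint $(i+1)$-clusters, where

$$2^{i+1}N_{i+1}\ge2^iN_i-2^i-2^j/J.$$

Summing over $i<j$ gives $2^jN_j\ge4\cdot2^j-2^j-2^j>0$.

So for each $j<J$ there is a $j$-cluster $D_j$ on one side of the displayed $ab$, within distance $G_j$ of it. Since the groups were taken in order of distance, $D_j$ lies beyond every earlier cluster on its side.

*The layout.* Let $K_0$ be one switch. Let $K_{i+1}$ consist of two copies of $K_i$ with $G_i$ free cells between them. By induction, a copy of $K_i$ with all its switches muted can be made to spell any $i$-cluster.

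Our layout is $K_J$ with $n$ free cells added at each end. It has $2^J$ switches, and its number of cells is

$$2n+3\cdot2^J+\sum_{i<J}2^{J-1-i}G_i\;\le\;5n+8J^22^Jg\;\le\;6n.$$

List the switches recursively. In every copy of $K_{j+1}$, list the left half last if $D_j$ lies to the left of the displayed $ab$. Otherwise list the right half last.

*Readability.* Choose a switch to be read. Let $B_j$ be the copy of $K_j$ containing it. We make $B_j$ spell a stretch $V_j$ of $h$, with the chosen switch supplying the displayed pair. On each side, $V_j$ will extend no farther than that pair or the clusters $D_0,\ldots,D_{j-1}$. Begin with $V_0$ equal to the displayed pair.

Consider the other half of $B_{j+1}$. If it is listed before $B_j$, its switches are erased. Empty its free cells and the cells between the halves, and put $V_{j+1}=V_j$.

If it is listed after $B_j$, its switches are muted, and it lies on the same side as $D_j$. Make it spell $D_j$. This cluster lies outside $V_j$, and at most $G_j$ inputs of $h$ come between them. Spell these inputs in the cells between the halves. This gives $V_{j+1}$.

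Finally, spell the rest of $h$ in the cells at the two ends. The layout is readable, and Lemma 1 gives $M^*(6\sigma n)\ge2^J/13$. ∎

Costs between logarithmic and linear do occur. Fix $0<\alpha<1$ and take three inputs $a,b,c$. Let $F(h)$ be the last input other than $c$ if the number of such inputs is between 1 and $|h|^\alpha$, and a default value otherwise. Every pivot exchanges $a$ with $b$ and has weight at most $n^\alpha$. Words of the form $c^ia^jb$ show that $\mu(n)=\Theta(n^\alpha)$. So the cost is $n^\alpha$, up to logarithmic factors.

### 5.3 RULES WITH FINITELY MANY STATES

Suppose that $F$ is computed by an agent with finitely many belief states. Remove unreachable states, and identify states that no further inputs can distinguish. Let $K$ states remain.

**Theorem 3.** *Exactly one of the following holds.*

*(i) The inputs act on the states as commuting permutations. Then $M(n)=O(1)$.*

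*(ii) They do not, but in every pivot $(p,a,b,q)$ the input $a$ occurs at most $K+K^2$ times in $pabq$. Then $M(n)=\Theta(\log n)$.*

*(iii) Some pivot has more occurrences of $a$ than this. Then $M(n)$ and $M^*(n)$ are $\Theta(n)$.*

*Proof.* In case (i) there are no pivots, and an input is retracted by applying its inverse.

In case (iii), either $p$ contains at least $K$ occurrences of $a$, or $q$ contains at least $K^2$. In the first event, consider the initial state and the states just after each $a$ in $p$. Two coincide. The stretch between them contains $a$ and can be omitted or repeated at will, so Lemma 2 applies. In the second event, argue in the same way with the pair of states reached from $pab$ and $pba$ as $q$ is read.

In case (ii), $\mu(n)$ is bounded, so Theorem 2(a) gives the upper bound. For the lower bound, first suppose there is a pivot $(p,a,b,q)$. Present $p(ab)^Nq$, and retract all the displayed $a$'s except the $i$th. Different values $i<i'$ must leave different memory states. Indeed, retracting all the displayed $b$'s except the $i$th then leaves $pabq$ in one case and $pbaq$ in the other. Hence $M(n)=\Omega(\log n)$.

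If there is no pivot, the inputs commute, so some input $a$ does not act as a permutation. Choose $e\ge1$ such that $a^e$ acts idempotently. It does not act as the identity. By commutativity and the minimality of the state set, there is a word $h$ with $F(h)\ne F(ha^{ek})$ for all $k\ge1$. For $i<i'$, the words $ha^{ei}$ and $ha^{ei'}$ must leave different memory states, since we can retract the first $ei$ inputs after $h$ in both. Again $M(n)=\Omega(\log n)$. ∎

In cases (i) and (ii), the rule depends only on how often the inputs occur and on the order of those that occur rarely. This is the condition associated in automata theory with the variety ZG (Amarilli and Paperman, 2023). It also arises in the study of update *time* when the whole word is stored (Amarilli, Jachiet and Paperman, 2021). A space trichotomy with different classes is known for sliding windows, where only the oldest input is removed (Ganardi et al., 2024).

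## 6 DISCUSSION

Hunter's argument excluded one non-numerical representation of belief and left the others open. Theorem 1 allows states of any kind. Under its assumptions, an agent whose rule is not Spohnian needs a constant fraction of the memory of a diary. Theorem 2 gives a weaker but more general conclusion. Whatever the rule, nearly all the memory that can be saved is saved by keeping sums, although these sums need not be degrees of belief.

The results have limits. The stock of inputs is finite, and the lower bounds allow arbitrarily many retractions, so an agent facing only a few may do better. Theorem 1 uses (S), and it yields integer ranks only with a further assumption such as (G). We do not know whether the logarithmic gap in Theorem 2 can be closed, or how the inexpensive rules satisfying (B9–10) should be classified when ties cannot always be reached.
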